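# Convergence of a Lagrangian Barrier Algorithm to a Local Minimizer with an Inverse-Polynomial Penalty Parameter, for Randomly Perturbed Objectives and Regular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould and Toint proved that, under a constraint qualification, the limit points of their Lagrangian barrier algorithm are Kuhn-Tucker points. They also proved that its penalty parameter stays away from zero if the iterates converge to a suitably nondegenerate point. We show that a randomized choice of the starting data secures this convergence and nondegeneracy, with explicit bounds, when the objective contains a small random linear term. We assume Lipschitz second derivatives, a bounded relaxed feasible set, uniformly independent gradients of the nearly active constraints, and a known feasible point. No convexity is assumed.

With high probability, the iterates then converge linearly to a strict local minimizer. The penalty parameter is never reduced, and its reciprocal is polynomial in the dimensions, the problem constants, and the reciprocals of the noise level and failure probability. The cost of the starting data is independent of the final accuracy. It is quasi-polynomial in general, and polynomial when only polylogarithmically many constraints can be nearly active at once.

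**Keywords:** Constrained optimization, barrier methods, penalty parameter, smoothed analysis.

## 1 Introduction

This paper concerns the computation of a local minimizer of

$$f(x)=f_0(x)+b^Tx,\qquad x\in\Re^n, \tag{1.1}$$

subject to

$$c_i(x)\ge 0,\qquad 1\le i\le m. \tag{1.2}$$

Any simple bounds are counted among the constraints (1.2). The functions $f_0$ and $c_i$ are fixed and may be nonconvex, while $b$ is a small random vector. An algorithm can evaluate $f$, the $c_i$ and their derivatives, but it is not told $f_0$ or $b$ separately. We assume the following.

**AS1:** The functions $f_0$ and $c_i$ are twice continuously differentiable on $\Re^n$. For some $\delta\in(0,1]$ and $L\ge1$, the set

$$\Omega=\{x\mid c_i(x)\ge-\delta,\ 1\le i\le m\}$$

lies in the ball $\|x\|\le L$. On $\Omega$, the values, gradients and Hessians of $f_0$ and the $c_i$ have norm at most $L$, and the Hessians are $L$-Lipschitz. A feasible point $x^\circ$, not depending on $b$, is known.

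### 1.1 Background

Conn, Gould and Toint (1997a) solve such problems by approximately minimizing a sequence of Lagrangian barrier functions

$$\Psi(x,\lambda,s)=f(x)-\sum_{i=1}^m\lambda_is_i\log(c_i(x)+s_i), \tag{1.3}$$

whose shifts $s_i$ are proportional to a penalty parameter $\mu$. They prove two principal results.

- Their Theorem 4.2 shows that limit points at which a constraint qualification holds are Kuhn-Tucker points.
- Their Theorem 5.3 shows that $\mu$ is bounded away from zero, provided in particular that there is a single limit point and that certain Kuhn-Tucker matrices are nonsingular there.

The second result gives no estimate of the bound in terms of the problem data, and their Theorem 5.4 shows that it can fail with two limit points. Their conclusions on conditioning and local minimality also use strict complementarity.

Later work on multiplier methods weakened the assumptions at the limit. Birgin, Fernández and Martínez (2012) bound the penalty parameter of an augmented Lagrangian method without strict complementarity. Fernández and Solodov (2012) obtain local convergence from second-order sufficiency alone. These results still presuppose that the iterates approach a well-behaved solution.

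Spingarn and Rockafellar (1979) showed that local minimizers are nondegenerate for almost all perturbations of a sufficiently smooth problem. That statement is qualitative. As Theorem 5.5 below shows, every perturbation may leave some local minimizer at which $\mu$ must be exponentially small.

Quantitative global results give approximate first-order points at a cost polynomial in $1/\epsilon$, where $\epsilon$ is the accuracy. The barrier method of Hinder and Ye (2018) solves $O(\epsilon^{-7/4})$ trust-region subproblems. The second-order method of Nabou and Necoara (2024) solves $O(\epsilon^{-3/2})$ constrained subproblems, and no dimension-free evaluation bound can have a better order (Carmon *et al.*, 2017).

Much stronger worst-case guarantees are unlikely. Computing a Kuhn-Tucker point of a quadratic over a box to high accuracy is CLS-complete (Fearnley *et al.*, 2024). Unless P = NP, a local minimizer of a quadratic over a polytope cannot be approximated in polynomial time (Ahmadi and Zhang, 2022).

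### 1.2 Motivation

We ask whether the algorithm can be led to a well-behaved solution, so that nothing need be assumed about its limit. We use the smoothed model of Spielman and Teng (2004), in which an arbitrary instance is perturbed slightly at random.

Assume AS1, uniform linear independence (AS2) and a smoothness condition on the law of $b$ (AS3). Let $N$ bound the dimensions and problem constants, including the reciprocal of the noise level. Let $q$ bound the number of constraints that can be nearly active together. We give a starting procedure for an instance of the algorithm of Conn, Gould and Toint such that, with probability at least $1-p$:

1. The whole sequence of iterates converges linearly to a strict local minimizer satisfying strict complementarity and second-order sufficiency.
2. The penalty parameter keeps its initial value. Its reciprocal and the condition numbers of the barrier Hessians are at most $(N/p)^{O(1)}$.
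3. Accuracy $\epsilon$ is reached within

$$(N/p)^{O(1+\log q/\log\log(N/p))}+O(\log(1/\epsilon))$$

evaluations.

We know of no earlier bounds of this kind for general smooth nonconvex programs. The outer iteration is unaltered, so the earlier theorems remain available under their own hypotheses. Our conclusions, unlike theirs, require the random term and a constraint qualification throughout $\Omega$.

The procedure adds to the objective a further linear term, which follows a random walk ending at zero, and tracks approximate local solutions along the walk. A martingale inequality shows that these solutions move slowly at most times. Because $b$ is random, the end of the walk is almost indistinguishable from a typical time. Slow movement then forces nondegeneracy.

Several ingredients have precedents.

- Random linear terms are known to stabilize *global* optimizers (Kalai and Vempala, 2005; Beier and Vöcking, 2006). The difficulty here is that only local solutions can be computed.
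- Linear terms driven by Brownian motion appear in stochastic localization (Eldan, 2013).
- Random homotopies have been given a smoothed analysis for complex polynomial systems (Bürgisser and Cucker, 2011).
- Our treatment of nearly degenerate constraints balances a union bound against a rank, in the spirit of Etscheid and Röglin (2017).

### 1.3 Outline

Section 2 fixes notation and Section 3 states the algorithm. Section 4 shows that the starting procedure usually reaches a nondegenerate point. Section 5 contains the main theorem, and Section 6 discusses its limitations. The longer proofs are in the appendices.

## 2 Notation

### 2.1 Derivatives and multiplier estimates

All norms are Euclidean or spectral. We write $A(x)$ for the Jacobian of $c(x)$, and $A_{\mathcal J}$ for its rows indexed by $\mathcal J$. The Lagrangian is $\ell(x,\lambda)=f(x)-\lambda^Tc(x)$. Its Hessian with respect to $x$, which does not depend on $b$, is $H^\ell(x,\lambda)$.

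We use the shifts $s=\mu\lambda$. The first-order multiplier estimates are then

$$\bar\lambda_i(x,\lambda)=\frac{\mu\lambda_i^2}{c_i(x)+\mu\lambda_i}, \tag{2.1}$$

and they satisfy

$$\nabla_x\Psi=\nabla_x\ell(x,\bar\lambda),\qquad c_i(x)\bar\lambda_i=\mu\lambda_i(\lambda_i-\bar\lambda_i). \tag{2.2}$$

### 2.2 Work

An *evaluation* gives $f$, $c$ and their first and second derivatives at one point. Other work is counted in operations on real numbers, including square roots and random draws. We write $t_-=\max(0,-t)$.

## 3 The algorithm

### 3.1 Statement of the algorithm

The following is the instance of Algorithm 3.1 of Conn, Gould and Toint (1997a) with $\alpha_\lambda=\alpha_\omega=\beta_\omega=\omega_s=\eta_s=1$, $\alpha_\eta=\frac56$ and $\beta_\eta=\frac16$.

**Algorithm 3.1 [Outer iteration]**

**step 0: [Initialization]** Choose $\tau\in(0,1)$ and $\epsilon\ge0$. Obtain $x_{-1}$, $\lambda_0$ and $\mu_0$ from Algorithm 3.2. Set $\omega_0=\mu_0$, $\eta_0=\mu_0^{5/6}$ and $k=0$.

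**step 1: [Inner iteration]** With $s_k=\mu_k\lambda_k$, find $x_k$ satisfying

$$\|\nabla_x\Psi(x_k,\lambda_k,s_k)\|\le\omega_k,\qquad c(x_k)+s_k>0. \tag{3.1}$$

Let $\bar\lambda_k=\bar\lambda(x_k,\lambda_k)$, computed with $\mu=\mu_k$.

**step 2: [Tests]** Stop if $\|\nabla_x\ell(x_k,\bar\lambda_k)\|\le\epsilon$ and $\|[c_i(x_k)\bar\lambda_{k,i}]_{i=1}^m\|\le\epsilon$. Go to step 3 if

$$\left\|[c_i(x_k)\bar\lambda_{k,i}/\lambda_{k,i}]_{i=1}^m\right\|\le\eta_k, \tag{3.2}$$

and to step 4 otherwise.

**step 3: [Multiplier update]** Set $\lambda_{k+1}=\bar\lambda_k$, $\mu_{k+1}=\mu_k$, $\omega_{k+1}=\mu_k\omega_k$ and $\eta_{k+1}=\mu_k^{1/6}\eta_k$. Increment $k$ and return to step 1.

**step 4: [Penalty update]** Set $\lambda_{k+1}=\lambda_k$, $\mu_{k+1}=\tau\mu_k$, $\omega_{k+1}=\mu_{k+1}$ and $\eta_{k+1}=\mu_{k+1}^{5/6}$. Increment $k$ and return to step 1.

### 3.2 Starting points

The starting procedure takes a number $\theta$, where $1/\theta\ge9$ is an integer, and the integer $q$ of AS2 below. The choice $q=\min(m,n)$ is always valid. Define

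$$\varrho=\log_3(1/\theta),\qquad J=1+\left\lfloor\frac{\log q}{\log\varrho}\right\rfloor,\qquad h=\theta^{12J+20},\qquad M=\theta^4/h^2,\qquad \nu=h^{21}. \tag{3.3}$$

For $v\in\Re^n$, we use the auxiliary function and multiplier estimates

$$P(x;v)=f_0(x)+v^Tx+\frac1{3\nu^2}\sum_{i=1}^m c_i(x)_-^3,\qquad y_i(x)=\frac{c_i(x)_-^2}{\nu^2}. \tag{3.4}$$

A *descent* on $P=P(\cdot\,;v)$ repeats the following at most $\nu^{-10}$ times.

- If $\|\nabla P(x)\|>\nu$, move a distance $\nu^4$ in the direction $-\nabla P(x)$.
- Otherwise, if some unit vector $d$ has $d^T\nabla^2P(x)d<-\nu$, choose its sign so that $d^T\nabla P(x)\le0$, and move to $x+\nu^4d$.
- Otherwise, stop.

A symmetric factorization of $\nabla^2P(x)+\nu I$ supplies $d$ when it exists. All choices, including ties below, follow fixed measurable rules based on the evaluated quantities.

**Algorithm 3.2 [Starting data]**

**step 1: [Random walk]** Draw $T$ uniformly from $\{M+1,\dots,2M\}$. Draw a walk $W_0=0,W_1,\dots,W_T$ with independent Gaussian increments of mean zero and covariance $h^2I$. These draws are independent of $b$.

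**step 2: [Tracking]** For $t=0,\dots,T$, let

$$P_t=P(\cdot\,;\,b-W_T+W_t).$$

Among $x^\circ,z_0,\dots,z_{t-1}$, select a point with the least value of $P_t$. Perform a descent on $P_t$ from it, and call the result $z_t$.

**step 3: [Output]** Set $x_{-1}=z_T$, $\lambda_{0,i}=y_i(z_T)+\nu$ and $\mu_0=\theta^{20}$. If $c(x_{-1})+\mu_0\lambda_0>0$ fails, replace $x_{-1}$ by $x^\circ$.

The function $P_t$ involves $f_0$ and $b$ only through $f$, so it can be evaluated. Algorithm 3.2 always uses at most $\theta^{-O(J)}$ evaluations and $(n+m)^{O(1)}\theta^{-O(J)}$ other operations.

### 3.3 The inner iteration

Step 1 of Algorithm 3.1 first tries the Newton step for $\Psi(\cdot,\lambda_k,s_k)$ from $x_{k-1}$. The resulting point is accepted if it is defined and satisfies (3.1). Otherwise any method may be used.

That one Newton-like step eventually suffices near a nondegenerate solution is due to Conn, Gould and Toint (1997b). We shall need a version with explicit constants.

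## 4 Global convergence analysis

We make two further assumptions.

**AS2:** There is a $\kappa\in(0,1]$ such that, for every $x\in\Omega$,

$$\|A(x)^Ty\|\ge\kappa\|y\|\quad\text{for all $y$ supported on }\{i\mid c_i(x)\le\delta\}.$$

This index set has at most $q$ elements, where $1\le q\le\min(m,n)$.

**AS3:** The random vector $b$ satisfies $\|b\|\le1$. There is a $\sigma>0$ such that, for every $w\in\Re^n$, the total variation distance between the laws of $b$ and $b+w$ is at most $\|w\|/\sigma$.

By compactness, AS2 holds after reducing $\delta$ whenever AS1 holds and the active gradients are linearly independent at every feasible point. Boxes and balls are examples. If $b$ is uniform on $[-\rho,\rho]^n$ with $\rho\le n^{-1/2}$, then AS3 holds with $\sigma=2\rho/\sqrt n$.

Put

$$N=\max(3,n,m,L,1/\delta,1/\kappa,1/\sigma).$$

The letter $C$ denotes a positive quantity bounded by an absolute power of $N$, and may change between occurrences. Only finitely many such powers arise. We may therefore fix an absolute constant $a\ge2$ such that

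$$\theta\le N^{-a} \tag{4.1}$$

implies $C\theta\le1/8$ at every occurrence. Assumptions AS1–AS3 and (4.1) are in force in all the lemmas and in the appendices.

**Lemma 4.1** *Let $\|v\|\le2$. A descent on $P(\cdot\,;v)$ from a point $x\in\Omega$ with $P(x;v)\le P(x^\circ;v)$ ends at a point $z\in\Omega$ for which $P(z;v)\le P(x;v)$ and*

$$\|\nabla f_0(z)+v-A(z)^Ty(z)\|\le\nu,\qquad \|y(z)\|\le 4L/\kappa,\qquad c_i(z)\ge-C\nu . \tag{4.2}$$

*Moreover, with $\mathcal A=\{i\mid y_i(z)>0\}$,*

$$d^TH^\ell(z,y(z))d\ge-\nu\|d\|^2\quad\text{whenever }A(z)_{\mathcal A}d=0. \tag{4.3}$$

**Proof.** See Appendix A, Section A.1.

In Algorithm 3.2, each $P_t$ depends on the future of the walk through $W_T$. We first analyse a process without this dependence.

The *forward process* uses a walk $W_0,\dots,W_{3M}$, independent of $b$ and $T$. It generates $z_0,\dots,z_{3M}$ as in step 2 of Algorithm 3.2, but with the functions

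$$Q_t=P(\cdot\,;b+W_t),$$

and it omits the descent whenever $\|W_t\|>1$. By Lemma 4.1, all its points lie in $\Omega$, and

$$Q_t(z_t)\le\min\{Q_t(x^\circ),Q_t(z_0),\dots,Q_t(z_{t-1})\}. \tag{4.4}$$

The next estimate is the basis of our analysis. It says that the tracked point usually moves little, however many local minimizers the problem has.

**Lemma 4.2** *Let $l$ be a positive integer. Let $t$ be uniform on $M$ consecutive integers in $[l,3M-l]$, independently of the forward process. Then*

$$\mathbb E\|z_t-z_{t-l}\|\le C\theta^{-4}h\sqrt l . \tag{4.5}$$

**Proof.** Write $E_t=\mathbb E\,Q_t(z_t)$. For $s\le u$, the point $z_s$ is bounded and independent of $W_u-W_s$, so

$$\mathbb E\,Q_u(z_s)=E_s .$$

With (4.4), this shows that $E_t$ is nonincreasing. Also $E_0-E_{3M}\le C$, by AS1 and the bound $\mathbb E\|W_{3M}\|\le\sqrt{3n}\,\theta^2$.

Fix $t$, and put $s=t-l$ and $u=t+l$. By (4.4),

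$$Q_u(z_u)\le\tfrac12\big(Q_u(z_s)+Q_u(z_t)\big)-\tfrac12\big|Q_u(z_s)-Q_u(z_t)\big| .$$

Given $b$ and the walk up to time $t$, the last difference is Gaussian with standard deviation $h\sqrt l\,\|z_t-z_s\|$. The mean absolute value of a Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation. Hence

$$\frac{h\sqrt l}{\sqrt{2\pi}}\,\mathbb E\|z_t-z_s\|\le\tfrac12(E_s+E_t)-E_u\le E_{t-l}-E_{t+l}.$$

Over $M$ consecutive values of $t$, the right-hand sides sum to at most $2l(E_0-E_{3M})$. Dividing by $M=\theta^4/h^2$ gives (4.5). ∎

We call $z\in\Omega$ *$\theta$-nondegenerate for $v$* if (4.2) holds and, with $\mathcal A=\{i\mid y_i(z)>0\}$,

$$\max\{c_i(z),y_i(z)\}>2h\quad\text{for all }i, \tag{4.6}$$

$$d^TH^\ell(z,y(z))d\ge\theta^8\|d\|^2\quad\text{whenever }A(z)_{\mathcal A}d=0. \tag{4.7}$$

**Theorem 4.3** *Suppose that AS1–AS3 and (4.1) hold. With probability at least $1-\theta$, over $b$ and the draws of Algorithm 3.2, the point $z_T$ computed by that algorithm is $\theta$-nondegenerate for $b$.*

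**Proof.** See Appendix A, Section A.2.

## 5 Asymptotic convergence analysis

The remaining step is deterministic.

**Lemma 5.1** *Suppose that $z_T$ is $\theta$-nondegenerate for $b$. Then (1.1)–(1.2) has a Kuhn-Tucker pair $(x_*,\lambda_*)$ such that*

$$\max\{c_i(x_*),\lambda_{*,i}\}\ge h\quad\text{for all }i, \tag{5.1}$$

$$d^TH^\ell(x_*,\lambda_*)d\ge\theta^9\|d\|^2\quad\text{for all $d$ orthogonal to the active gradients.} \tag{5.2}$$

*At every iteration of Algorithm 3.1 the Newton step is accepted, (3.2) holds, and*

$$e_k\stackrel{\rm def}{=}\|(x_{k-1}-x_*,\lambda_k-\lambda_*)\|\le h^{20}\theta^{10k}. \tag{5.3}$$

*The two norms in the stopping test are at most $e_k$. The eigenvalues of $\nabla_{xx}\Psi(\cdot,\lambda_k,s_k)$ at $x_{k-1}$ and $x_k$ lie in $[\theta^{10},\theta^{-21}]$.*

**Proof.** See Appendix B.

We can now state the main result.

**Theorem 5.2** *Suppose that AS1–AS3 hold and that $1/\theta$ is an integer no smaller than $N^a$. With probability at least $1-\theta$, over $b$ and the draws of Algorithm 3.2, Algorithm 3.1 has all the following properties.*

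*(i) There is a strict local minimizer $x_*$ of (1.1)–(1.2), with multipliers $\lambda_*$, at which linear independence, strict complementarity and second-order sufficiency hold, and every iterate satisfies*

$$\|(x_k-x_*,\bar\lambda_k-\lambda_*)\|\le\theta^{10(k+1)} .$$

*(ii) Step 4 is never executed, so that $\mu_k=\theta^{20}$ for all $k$.*

*(iii) Each inner iteration consists of one Newton step, whose matrix is positive definite with condition number at most $\theta^{-31}$.*

*(iv) If $0<\epsilon<1$, the algorithm stops no later than iteration*

$$k=\left\lceil\frac{\log(1/\epsilon)}{10\log(1/\theta)}\right\rceil .$$

**Proof.** Combine Theorem 4.3 with Lemma 5.1. Linear independence follows from AS2. Conditions (5.1) and (5.2) give strict complementarity and second-order sufficiency, and hence strict local minimality. ∎

**Corollary 5.3** *Suppose that AS1–AS3 hold. Let $0<p\le\frac12$ and $0<\epsilon\le\frac12$, and take $1/\theta=\lceil N^a/p\rceil$. With probability at least $1-p$, the conclusions of Theorem 5.2 hold, $1/\mu_k\le(N/p)^{O(1)}$, and the total number of evaluations is at most*

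$$(N/p)^{O(1+\log q/\log\log(N/p))}+O(\log(1/\epsilon)). \tag{5.4}$$

*The remaining work obeys the same bound multiplied by $(n+m)^{O(1)}$. The first term of (5.4) is polynomial in $N/p$ if $q\le(\log N)^{O(1)}$.*

**Proof.** Add the work of Algorithm 3.2, with $J$ given by (3.3), to that in parts (iii) and (iv) of Theorem 5.2. ∎

Restarts remove the need to know $N$, and bound the penalty parameter with probability one.

**Corollary 5.4** *Suppose that AS1–AS3 hold and $\epsilon=0$. Modify Algorithm 3.1 so that, whenever the Newton step is not accepted or (3.2) fails, it halves $\theta$ and returns to step 0 with fresh draws. Let $\theta_j=2^{-j}\theta_0$ be the successive values. Then*

$$\mathbb P(\text{more than $j$ restarts})\le\theta_j\qquad\text{whenever }\theta_j\le N^{-a}.$$

*Thus the penalty parameter is almost surely bounded away from zero. If the final run is infinite, its multipliers converge and all its limit points are Kuhn-Tucker points.*

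**Proof.** Make the draws for all runs in advance. Once $\theta_j\le N^{-a}$, run $j$ can end in a restart only on the exceptional event of Theorem 5.2. This gives the probability bound.

In an infinite final run, (2.2) and (3.2) give $\|\lambda_{k+1}-\lambda_k\|\le\eta_k/\mu$, which is summable. So $\lambda_k$ converges to some $\lambda\ge0$. At any limit point $x$, (2.2) and (3.1) give

$$\nabla_x\ell(x,\lambda)=0,\qquad c_i(x)\lambda_i=0,\qquad c_i(x)\ge-\mu\lambda_i .$$

The last two relations imply feasibility. ∎

Finally, a polynomial bound on $1/\mu$ cannot be obtained by showing that *all* local minimizers are usually well behaved.

**Theorem 5.5** *For each $r\ge1$ there is a box-constrained problem in $r+1$ variables, satisfying AS1 and AS2 with constants polynomial in $r$, that has the following property. For every $\|b\|\le1$, there is a strict local minimizer $x_*$, with multipliers $\lambda_*$, at which $\nabla_{xx}\Psi(x_*,\lambda_*,\mu\lambda_*)$ is positive semidefinite only if $\mu\le12\cdot2^{-2r/3}$.*

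**Proof.** Take $x=(u,w)\in[0,1]^r\times[-1,1]$, with $\delta=\frac14$ and $\kappa=1$, and let

$$f_0=4\sum_{j=1}^ru_j(1-u_j)+w^4-w\,t(u),\qquad t(u)=\sum_{j=1}^r2^{1-j}u_j-1 .$$

Choose $u\in\{0,1\}^r$ with $|t(u)-b_{r+1}|\le2^{1-r}$, and solve $4w^3=t(u)-b_{r+1}$. Then $|w|\le2^{-r/3}$.

The derivative of $f$ along each inward $u_j$ direction is at least $2$, and $f$ is strictly convex in $w$. Hence $(u,w)$ is a strict local minimizer. The principal submatrix of $\nabla_{xx}\Psi$ for $(u_1,w)$ is

$$\begin{pmatrix}1/\mu-8&-1\\-1&12w^2\end{pmatrix}.$$

Its determinant is negative unless $\mu\le12w^2$. ∎

## 6 Further comments

The point $x_*$ is an exact local minimizer of the problem presented to the algorithm. The auxiliary linear terms vanish at time $T$, and $\epsilon$ may be arbitrarily small compared with $\sigma$.

The results have three limitations.

- The probability is taken over $b$ as well as over the algorithm, so no new guarantee is made for a prescribed objective.
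- Although $1/\mu$ is polynomial for every $q$, we have proved only a quasi-polynomial work bound for general $q$. The loss comes from the $J$ scales used to obtain strict complementarity.
- AS2 requires linear independence. We do not know whether the Mangasarian–Fromovitz condition suffices if the constraints are perturbed too.

The exponents were chosen to keep the proofs simple. They are far too large for Algorithm 3.2 to be used in practice as stated.

## Appendix

## A Details of proofs from Section 4

If $c_i(x)\ge-\delta/2$ for all $i$, then AS1 and continuity along rays show that the ball of radius $\delta/(3L)$ about $x$ lies in $\Omega$. Every Taylor expansion in the appendices takes place in such a ball.

### A.1 Proof of Lemma 4.1

We have

$$\nabla P=\nabla f_0+v-A^Ty,\qquad \nabla^2P=H^\ell(x,y)+\frac2{\nu^2}\sum_i(c_i)_-\nabla c_i\nabla c_i^T. \tag{A.1}$$

On segments in $\Omega$, both the norm of $\nabla^2P$ and its Lipschitz constant are at most $C\nu^{-2}\le\nu^{-3}$.

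If $x\in\Omega$ and $P(x)\le P(x^\circ)$, then $c_i(x)_-^3\le C\nu^2$, and so $c_i(x)\ge-\delta/2$. The next step therefore stays in $\Omega$. A gradient step decreases $P$ by at least

$$\nu^5-\tfrac12\nu^{-3}\nu^8=\tfrac12\nu^5,$$

and a curvature step decreases it by at least

$$\tfrac12\nu^9-\tfrac16\nu^{-3}\nu^{12}=\tfrac13\nu^9 .$$

By induction these estimates apply to all steps. The total decrease is at most $C$, so the descent stops before its limit of $\nu^{-10}$ steps.

At the final point, $\|\nabla P\|\le\nu$ and $\nabla^2P\succeq-\nu I$. Then (A.1) and AS2 give $\kappa\|y\|\le L+2+\nu\le4L$. Consequently $(c_i)_-=\nu\sqrt{y_i}\le C\nu$, which completes (4.2). Inequality (4.3) follows from (A.1). ∎

### A.2 Proof of Theorem 4.3

Parts 1 to 4 concern the forward process. Part 5 returns to Algorithm 3.2.

**1. Scales.** Define

$$\tau_j=\theta^{12j+8}\quad(1\le j\le J+1),\qquad r_j=\theta^{12j+12}\quad(0\le j\le J+1).$$

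Thus

$$\tau_j\le\theta^{20},\qquad \tau_{J+1}=h,\qquad r_j=\theta^4\tau_j,\qquad r_{j-1}=\theta^{-8}\tau_j .$$

For $j\le J$, the *$j$-th pair* of times is $(T-\tau_j^2/h^2,\,T)$. The $(J+1)$-st pair is $(T,T+1)$. For a given pair, let $(z',y')$ and $(z,y)$ be the earlier and later points with their estimates (3.4). Let $\Delta$ denote the later value of a quantity minus the earlier one.

Given $b$, $T$ and the walk up to the earlier time, $\Delta W$ is Gaussian with mean zero and covariance $\tau_j^2I$.

Let $\mathcal G$ be the event that $\|W_t\|\le1$ for all $t\le3M$ and that, for every pair,

$$\|\Delta z\|\le\theta^{-6}\tau_j,\qquad\|\Delta W\|\le\theta^{-1}\tau_j. \tag{A.2}$$

By the maximal inequality for martingales, the first requirement fails with probability at most $3n\theta^4$. By Lemma 4.2 and Markov's inequality, (A.2) fails for a given pair with probability at most $C\theta^2$. Since $J\le1+\log_2q$,

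$$\mathbb P(\mathcal G)\ge1-C\theta^2. \tag{A.3}$$

On $\mathcal G$, every $z_t$ satisfies (4.2) and (4.3) with $v=b+W_t$.

**2. Linearization.** Work on $\mathcal G$ with the $j$-th pair, and write $A'=A(z')$ and $H'=H^\ell(z',y')$. Subtracting the two gradient residuals in (4.2) gives

$$\big\|\Delta W+\nabla f_0(z)-\nabla f_0(z')-(A(z)-A')^Ty-A'^T\Delta y\big\|\le2\nu. \tag{A.4}$$

Both $y$ and $y'$ are supported on $\{i\mid c_i(z')\le\delta\}$. Therefore AS1, AS2 and (A.2) yield

$$\max(\|\Delta y\|,\|\Delta c\|)\le C\theta^{-6}\tau_j\le\theta^{-7}\tau_j=\theta r_{j-1}. \tag{A.5}$$

The Taylor remainders in (A.4) and in $\Delta c$ are at most

$$C\|\Delta z\|(\|\Delta z\|+\|\Delta y\|)\le C\theta^{-13}\tau_j^2\le r_j/2 .$$

Hence

$$\|\Delta W+H'\Delta z-A'^T\Delta y\|\le r_j,\qquad\|\Delta c-A'\Delta z\|\le r_j. \tag{A.6}$$

**3. Strict complementarity.** Let

$$\mathcal D_j=\{i\mid\max(c_i(z_T),y_i(z_T))\le r_j\}.$$

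Since $r_0\le\delta$, AS2 gives $|\mathcal D_0|\le q$. We claim that

$$\mathbb P\big(\mathcal G\text{ and }|\mathcal D_j|>|\mathcal D_{j-1}|/\varrho\big)\le\theta^2,\qquad1\le j\le J. \tag{A.7}$$

Take the $j$-th pair, and condition on $b$, $T$ and the walk up to its earlier time. This fixes the set

$$\mathcal B=\{i\mid\max(c_i(z'),y'_i)\le r_{j-1}/2\}.$$

On $\mathcal G$, (A.5) shows that $\mathcal D_j\subseteq\mathcal B\subseteq\mathcal D_{j-1}$.

Because $y_i>0$ implies $c_i(z)<0$, the three sets

$$\mathcal A=\{i\mid y_i>r_j\},\qquad\mathcal I=\{i\mid c_i(z)>r_j\},\qquad\mathcal D=\mathcal D_j$$

partition the constraints. On $\mathcal G$, an index outside $\mathcal B$ lies in $\mathcal A$ if $y_i'>r_{j-1}/2$, and in $\mathcal I$ otherwise. The partition is therefore one of at most $3^{|\mathcal B|}$ candidates, all fixed by the conditioning.

For each candidate, $c_i(z')\le\delta$ for $i\in\mathcal A\cup\mathcal D$, so AS2 applies to these rows of $A'$. Associate with the candidate the affine space

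$$S=\left\{-H'd+A'^T_{\mathcal A}w-A'^Ty'\ \middle|\ w\in\Re^{|\mathcal A|},\ \ c(z')_{\mathcal A\cup\mathcal D}+A'_{\mathcal A\cup\mathcal D}\,d=0\right\}.$$

Its dimension is at most

$$(n-|\mathcal A|-|\mathcal D|)+|\mathcal A|=n-|\mathcal D| .$$

Suppose that $\mathcal G$ occurs and that this candidate is the actual partition. Then $|c_i(z)|\le r_j$ on $\mathcal A\cup\mathcal D$, and $y_i\le r_j$ outside $\mathcal A$. By AS2 and the second inequality in (A.6), $\Delta z$ is within $Cr_j$ of a vector $d$ allowed in the definition of $S$. Taking $w=y_{\mathcal A}$ in the first inequality gives

$$\operatorname{dist}(\Delta W,S)\le Cr_j\le\theta^3\tau_j. \tag{A.8}$$

For a fixed $S$, project $\Delta W$ onto $|\mathcal D|$ orthonormal normals of $S$. The components are independent Gaussians with standard deviation $\tau_j$. So (A.8) has probability at most $\theta^{3|\mathcal D|}$.

Put $d_0=\lfloor|\mathcal B|/\varrho\rfloor+1$, and note that $3^{|\mathcal B|}=\theta^{-|\mathcal B|/\varrho}\le\theta^{-d_0}$. The probability that (A.8) holds for some candidate with $|\mathcal D|\ge d_0$ is at most

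$$3^{|\mathcal B|}\theta^{3d_0}\le\theta^{2d_0}\le\theta^2 .$$

This proves (A.7).

By (3.3), $q/\varrho^J<1$. Hence $\mathcal D_J$ is empty on $\mathcal G$, apart from an event of probability at most $J\theta^2$. Since $r_J=\theta^{-8}h>2h$, this gives (4.6).

**4. Curvature.** Now take the $(J+1)$-st pair, so that $z'=z_T$, and condition on $b$, $T$ and the walk up to time $T$. Suppose that $\mathcal D_J$ is empty but (4.7) fails.

Put $\mathcal A=\{i\mid y_i'>0\}$. Let $\chi<\theta^8$ be the least eigenvalue of $H'$ restricted, as a quadratic form, to the null space of $A'_{\mathcal A}$. Let $u$ be a corresponding unit eigenvector in that space. Both are fixed by the conditioning.

On $\mathcal G$, (4.3) gives $\chi\ge-\nu$, so $|\chi|\le\theta^8$. By (A.5), the components of $c$ and $y$ change by at most $\theta r_J$. Thus $y$ also has support $\mathcal A$, and $|c_i|\le C\nu$ at both points for $i\in\mathcal A$.

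By (A.6) and AS2, $\Delta z$ is within $C\theta^4h$ of the null space of $A'_{\mathcal A}$. Also $u^TA'^T\Delta y=0$. Taking the component along $u$ in the first inequality of (A.6), we obtain

$$|u^T\Delta W|\le|\chi|\,\|\Delta z\|+C\theta^4h\le2\theta^2h .$$

As $u^T\Delta W$ is Gaussian with standard deviation $h$, this has probability at most $2\theta^2$.

Parts 1 to 4 show that, with probability at least $1-C\theta^2$, the forward process omits no descent and its point $z_T$ is $\theta$-nondegenerate for $b+W_T$.

**5. Return to Algorithm 3.2.** Fix $T$ and the walk. For $v\in\Re^n$, let $Z(v)$ be the last point produced by the tracking step with the functions $P(\cdot\,;v+W_t)$, $0\le t\le T$, no descent being omitted. Define

$$V=\{v\mid Z(v)\text{ is $\theta$-nondegenerate for }v+W_T\}.$$

We have just proved that $\mathbb P(b\in V)\ge1-C\theta^2$. The event in the theorem is $b-W_T\in V$.

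The set $V$ depends only on $T$ and the walk, which are independent of $b$. Applying AS3 conditionally on them gives

$$\mathbb P(b-W_T\in V)\ge\mathbb P(b\in V)-\frac{\mathbb E\|W_T\|}{\sigma}\ge1-C\theta^2-\frac{\sqrt{2n}\,\theta^2}{\sigma}\ge1-\theta .\qquad∎$$

## B Details of proofs from Section 5

We prove Lemma 5.1. Write $z=z_T$, $y=y(z)$, $\mathcal A=\{i\mid y_i>0\}$ and $\mu=\theta^{20}$. Note that $h\le\theta^{32}$.

### B.1 The nearby minimizer

Let $H=H^\ell(z,y)$ and $\hat A=A(z)_{\mathcal A}$. Then

$$K=\begin{pmatrix}H&-\hat A^T\\ \hat A&0\end{pmatrix}\quad\text{satisfies}\quad\|K^{-1}\|\le C\theta^{-8}. \tag{B.1}$$

Indeed, in a system $K(d,w)=(u_1,u_2)$, AS2 bounds the component of $d$ normal to the null space of $\hat A$. Condition (4.7) then bounds its other component, and AS2 bounds $w$.

Next, split any $d$ into $d_1$ in that null space and $d_2$ orthogonal to it. Then

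$$d^T(H+\hat A^T\hat A/\mu)d\ge\theta^8\|d_1\|^2-C\|d_1\|\|d_2\|+(\kappa^2/\mu-C)\|d_2\|^2\ge\tfrac12\theta^8\|d\|^2. \tag{B.2}$$

Consider the map

$$R(x,w)=\big(\nabla f(x)-A(x)_{\mathcal A}^Tw,\ c(x)_{\mathcal A}\big).$$

At $(z,y_{\mathcal A})$ it has norm at most $C\nu$ and Jacobian $K$, and its Jacobian is $C$-Lipschitz nearby. By (B.1), the map $\xi\mapsto\xi-K^{-1}R(\xi)$ is a contraction of the ball of radius $\theta^{-9}\nu$ about that point into itself.

Let $(x_*,\lambda_{*,\mathcal A})$ be its fixed point, and set the other multipliers to zero. By (4.6), this is a Kuhn-Tucker pair with active set $\mathcal A$, and it satisfies (5.1).

Put $H_*=H^\ell(x_*,\lambda_*)$ and $A_*=A(x_*)_{\mathcal A}$, and define $K_*$ as in (B.1). These matrices differ from $H$, $\hat A$ and $K$ by at most $C\theta^{-9}\nu$. So (B.1) and (B.2) give

$$\|K_*^{-1}\|\le C\theta^{-8},\qquad\theta^9I\preceq B_*\stackrel{\rm def}{=}H_*+A_*^TA_*/\mu\preceq(C/\mu)I. \tag{B.3}$$

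This proves (5.2). Moreover, $(z,\lambda_0)$ is within $(\theta^{-9}+\sqrt m)\nu\le h^{20}$ of $(x_*,\lambda_*)$.

### B.2 One outer iteration

On the ball of radius $h^3$ about $(x_*,\lambda_*)$, (5.1) shows that all denominators in (2.1) are at least $h^2$. In particular, Algorithm 3.2 returns $x_{-1}=z$.

On this ball, define

$$G(x,\lambda)=\nabla f(x)-A(x)^T\bar\lambda(x,\lambda).$$

The Jacobian of $\bar\lambda$ has norm at most $Ch^{-4}\le h^{-5}$. The Jacobians of $\bar\lambda$ and $G$ have Lipschitz constants at most $Ch^{-6}\le h^{-7}$.

At $(x_*,\lambda_*)$ we have $\bar\lambda=\lambda_*$ and $G=0$. The inactive components of $\bar\lambda$ have zero derivative there. The derivatives of $\bar\lambda_{\mathcal A}$ and $G$ in a direction $(d,\zeta)$ are, respectively,

$$\zeta_{\mathcal A}-A_*d/\mu\qquad\text{and}\qquad B_*d-A_*^T\zeta_{\mathcal A}. \tag{B.4}$$

Let $(x,\lambda)$, with $\lambda>0$, be at distance $e\le h^{20}$ from $(x_*,\lambda_*)$. Set

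$$\zeta=\lambda-\lambda_*,\qquad d=B_*^{-1}A_*^T\zeta_{\mathcal A},\qquad w=\zeta_{\mathcal A}-A_*d/\mu .$$

Then $K_*(d,w)=(0,\mu(\zeta_{\mathcal A}-w))$. By (B.3), $\|(d,w)\|\le C\theta^{12}(e+\|w\|)$, and therefore

$$\|(d,w)\|\le\theta^{11}e. \tag{B.5}$$

The barrier Hessian $B=\partial_xG(x,\lambda)$ is within $h^{-7}e$ of $B_*$, so $\|B^{-1}\|\le h^{-1}$. By (B.4),

$$\|G(x,\lambda)-B(x-x_*-d)\|\le3h^{-7}e^2 .$$

The Newton point $x^+=x-B^{-1}G(x,\lambda)$ thus satisfies $\|x^+-x_*-d\|\le3h^{-8}e^2$. In particular, $\|x^+-x_*\|\le e$.

Let $\lambda^+=\bar\lambda(x^+,\lambda)$, which is positive, and extend $w$ by zeros outside $\mathcal A$. Using (B.4) again,

$$\|(x^+-x_*-d,\ \lambda^+-\lambda_*-w)\|\le h^{-14}e^2 .$$

With (B.5), this gives

$$\|(x^+-x_*,\lambda^+-\lambda_*)\|\le(\theta^{11}+h^6)e\le\theta^{10}e. \tag{B.6}$$

Since $x^+$ is a Newton point,

$$\|G(x^+,\lambda)\|\le\tfrac12h^{-7}\|x^+-x\|^2\le2h^{-7}e^2. \tag{B.7}$$

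### B.3 The tests

Suppose that iterations $0,\dots,k-1$ executed step 3 and that (5.3) holds at $k$. This is true for $k=0$. Then $\omega_k=\mu^{k+1}$, $\eta_k=\mu^{(5+k)/6}$ and $e_k\le h^{20}\mu^{k/2}$.

By (B.7), the gradient at the Newton point has norm at most $2h^{33}\mu^k\le\omega_k$. The shifted constraints are positive there, so (3.1) holds and the point is accepted.

By (2.2) and (B.6), the left-hand side of (3.2) is

$$\mu\|\lambda_k-\bar\lambda_k\|\le2\mu e_k\le\eta_k .$$

Hence step 4 is not executed, and (B.6) gives (5.3) at $k+1$. The same bound applies to $(x_k,\bar\lambda_k)$ if the algorithm stops at iteration $k$.

By (B.7) and (2.2), the two norms in the stopping test are at most $2h^{-7}e_k^2\le e_k$ and $C\mu e_k\le e_k$. Finally, the barrier Hessians at $x_{k-1}$ and $x_k$ are within $2h^{13}$ of $B_*$. The eigenvalue bounds follow from (B.3). ∎

## References

[Ahmadi and Zhang, 2022] A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195:783–792, 2022.

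[Beier and Vöcking, 2006] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[Birgin, Fernández and Martínez, 2012] E. G. Birgin, D. Fernández and J. M. Martínez. The boundedness of penalty parameters in an augmented Lagrangian method with constrained subproblems. *Optimization Methods and Software*, 27:1001–1024, 2012.

[Bürgisser and Cucker, 2011] P. Bürgisser and F. Cucker. On a problem posed by Steve Smale. *Annals of Mathematics*, 174:1785–1836, 2011.

[Carmon *et al.*, 2017] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606, 2017.

[Conn, Gould and Toint, 1997a] A. R. Conn, N. Gould and Ph. L. Toint. A globally convergent Lagrangian barrier algorithm for optimization with general inequality constraints and simple bounds. *Mathematics of Computation*, 66:261–288, 1997. Numbering follows Report 92/07, second revision, 1995.

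[Conn, Gould and Toint, 1997b] A. R. Conn, N. Gould and Ph. L. Toint. On the number of inner iterations per outer iteration of a globally convergent algorithm for optimization with general nonlinear inequality constraints and simple bounds. *Computational Optimization and Applications*, 7:41–69, 1997.

[Eldan, 2013] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

[Etscheid and Röglin, 2017] M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms*, 13(2), 2017.

[Fearnley *et al.*, 2024] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *Proceedings of the 56th ACM Symposium on Theory of Computing*, 2024.

[Fernández and Solodov, 2012] D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM Journal on Optimization*, 22:384–407, 2012.

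[Hinder and Ye, 2018] O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404, 2018.

[Kalai and Vempala, 2005] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

[Nabou and Necoara, 2024] Y. Nabou and I. Necoara. Moving higher-order Taylor approximations method for smooth constrained minimization problems. arXiv:2402.15022, 2024.

[Spielman and Teng, 2004] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

[Spingarn and Rockafellar, 1979] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4:425–430, 1979.
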